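\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\def\T{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\Add}{\mathrm{Add}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\IE}{\mathrm{IE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{The Exact Efficiency Cost of Not Assuming Additivity\\ Under Partial Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

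\begin{document}
\maketitle

\begin{abstract}
\citet{PK} derived the semiparametric efficiency bound for network treatment effects under partial interference and found that the efficient estimator does not adapt to the exposure mapping. We ask how much of this loss remains when the investigator may choose both the design and the policy over which peers' treatments are averaged. Let each unit be treated with probability $p$, and let the outcomes in a cluster have an arbitrary covariance matrix that does not depend on treatment. We show that the smallest bound under unrestricted interference is at most $\kappa(p)$ times the smallest bound under additive interference. This holds for every cluster size and interference graph, and for direct and spillover effects. The constant is explicit, equals $\pi/2$ at $p=1/2$, stays below $2.47$, and cannot be improved for any $p$. Under a random intercept covariance there is no loss, and the unique optimal design for the direct effect is beta-binomial.
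\end{abstract}

\section{Introduction}

\subsection{Motivation: Is Non-Adaptation Unavoidable?}

Under partial interference, units fall into independent clusters and an outcome may depend on every treatment in its own cluster \citep{HH}. \citet{PK} obtained the efficiency bound for a large family of effects in this setting without assuming anything about how the treatments act. They also showed that this generality has a cost. When there is in fact no interference, their estimator of the direct effect generally misses the bound available to someone who knows this; see Theorem A.4 of the arXiv version, whose numbering we use.

The cost can be very large. Suppose that clusters have size $M$, outcomes are uncorrelated with constant variance, and units are treated independently with probability $p$. For the direct effect in which peers are treated with probability $\alpha$, the two bounds differ by the factor
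\[
\Big\{1+\frac{(\alpha-p)^2}{p(1-p)}\Big\}^{M-1}.
\]
Growth of this kind is a main reason to assume that the effects of different peers add up, as in linear-in-means regressions or in the model of \citet{ZI}.

The two-person example in Section A.5 of \citet{PK} suggests another way out. There the variance is minimized over both $\alpha$ and $p$, and at the minimum the loss disappears. However, the outcomes in that example are uncorrelated, so independent assignment happens to be a best design. With correlated outcomes, an investigator who trusts an additive model can improve on independent assignment by a factor of order $M$. Can an investigator who does not trust that model keep up? Equivalently, how small can the bound of \citet{PK} be made by choosing the estimand's weights and the propensity score together?

\subsection{Our Contribution}

We compare estimands that average the same unit-level contrasts over different distributions, or policies, for the remaining treatments. They all coincide under additive interference, just as the direct effects for different $\alpha$ coincide under no interference.

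Our main result is that, once the design and the policy are optimized, additivity lowers the efficiency bound by at most an explicit factor $\kappa(p)$, and that this factor is sharp (Theorems \ref{thm:upper} and \ref{thm:sharp}). Without a treatment budget the factor is $\pi/2$. Thus $58\%$ more clusters always pay for replacing a regression with $M(M+1)$ parameters by one with $M2^M$ parameters, while $57\%$ more do not always suffice. We also characterize exact adaptation (Theorems \ref{thm:exact} and \ref{thm:noint}) and solve the random intercept case in closed form for every $M$ (Theorem \ref{thm:beta}).

Efficiency bounds under partial interference have been extended by \citet{QXLI}, \citet{LZH} and \citet{ZI}, for a given estimand and propensity score. \citet{KHS} and \citet{KA} optimize the design for a given estimand and obtain minimax rates. \citet{Baird} and \citet{CPA} optimize saturation designs under outcome models, and \citet{OD} use Dirichlet-multinomial designs for global effects. The idea of choosing an estimand to minimize its efficiency bound is due to \citet{CHIM}, and effects averaged over a design were studied by \citet{SAH} and \citet{HLW}.

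Our designs threshold a Gaussian vector. This is the rounding scheme of \citet{GW}, and its constant $\pi/2$ is familiar from \citet{Nesterov}. It has been used in experimental design by \citet{Bhat}, \citet{Chen}, \citet{GLT} and \citet{Thiy}. The closest work is \citet{BHM}, who choose a design and an estimator jointly under a linear exposure mapping. They show that rounding their relaxed design inflates a worst-case variance by at most $\pi/2$. That factor compares two designs within a linear model. We show that the same factor pays for giving up linearity altogether. We also show that it is then a statistical limit, which no design or policy can avoid, and we find the limit for every treatment budget. To our knowledge, no comparison of the two models that is uniform in $M$ and in the covariance was previously available.

\section{Setup}

\subsection{Notation}

We observe $N$ independent and identically distributed clusters of $M$ units and usually omit the cluster index. There is one cluster type and there are no covariates; Section \ref{sec:disc} comments on both. The treatment vector $A$ takes values in $\cA=\{0,1\}^M$, and its law $e(a)=\pr(A=a)$ is called the design. The potential outcomes are $Y(a)\in\R^M$, the observed outcome is $Y$, and $g(a)=E\{Y(a)\}$ is the outcome regression.

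For a function $f$ on $\cA$, let $\Delta_\ell f(a_{-\ell})$ be its change when $a_\ell$ goes from $0$ to $1$ with the other treatments $a_{-\ell}$ fixed. We write $\one$ for the vector of ones, $\ind$ for an indicator, $\succeq$ for the positive semidefinite order, and $\phi,\Phi$ for the standard normal density and distribution function.

\begin{assumption}\label{as}
(A1) $Y=Y(A)$. (A2) $A$ and any random numbers used to generate it are independent of the potential outcomes. (A3) $e(a)>0$ for all $a$. (A4) $\var\{Y(a)\}=\Sigma$ for all $a$, where $\Sigma$ is positive definite.
\end{assumption}

Assumption \ref{as} holds throughout. Condition (A4) describes the law at which the bounds are evaluated and is not imposed as a model restriction. For $p\in(0,1)$, let $\cE_p$ be the set of designs that satisfy (A3) and $\pr(A_j=1)=p$ for all $j$.

An interference graph is a list of sets $\cN_j\subseteq\{1,\ldots,M\}$ with $j\in\cN_j$. It defines two models for the observed data, which restrict only the outcome regression:
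\begin{align*}
\cG_\NP&=\big\{g: \text{each } g_j(a) \text{ depends only on } (a_\ell)_{\ell\in\cN_j}\big\},\\
\cG_\Add&=\Big\{g: g_j(a)=\beta_{j0}+\sum_{\ell\in\cN_j}\beta_{j\ell}a_\ell \text{ for each } j\Big\}.
\end{align*}
For the complete graph, $\cG_\NP$ is the unrestricted model of \citet{PK}. For the empty graph, $\cN_j=\{j\}$, both models equal their model $\widetilde{\mathcal M}_{\rm NoInt}$ of no interference in mean.

\subsection{Estimands That Agree Under Additive Interference}

Fix a nonzero $M\times M$ matrix $\Lambda$ with $\Lambda_{j\ell}=0$ for $\ell\notin\cN_j$. A policy $\mu$ is a collection of probability distributions $\mu_{j\ell}$ for $a_{-\ell}$. The estimand is
\begin{equation}\label{eq:tau}
\tau_\mu(g)=\sum_{j,\ell}\Lambda_{j\ell}\sum_{a_{-\ell}}\mu_{j\ell}(a_{-\ell})\,\Delta_\ell g_j(a_{-\ell}).
\end{equation}
The matrix $\Lambda$ says whose effect on whom is of interest, and $\mu$ says how everyone else is treated meanwhile. Each $\tau_\mu$ has the form $\sum_a w(a)\T g(a)$ and so belongs to the family of \citet{PK}.

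The choice $\Lambda=I/M$ gives the direct effects, and independent Bernoulli$(\alpha)$ policies give their $\tau^\DE(\alpha)$. The choice $\Lambda=(\one\one\T-I)/M$ gives the spillover effects. With a Bernoulli policy this is the indirect effect of \citet{HLW}. To obtain $\tau^\IE(\alpha,\alpha')/(\alpha-\alpha')$ instead, let $\mu_{j\ell}$ set $a_j=0$ and treat the others independently with a common probability drawn uniformly between $\alpha'$ and $\alpha$.

On $\cG_\Add$ we have $\tau_\mu(g)=\sum_{j,\ell}\Lambda_{j\ell}\beta_{j\ell}$ for every $\mu$. Let $V_\Add(e)$ be the semiparametric efficiency bound for this common value in the additive model, and let $V_\NP(e,\mu)$ be the bound for $\tau_\mu$ in $\cG_\NP$. Neither depends on the true $g$, and $V_\NP(e,\mu)\ge V_\Add(e)$; see Lemma \ref{lem:var}. We study
\[
V_\NP^*(p)=\inf_{e\in\cE_p}\inf_\mu V_\NP(e,\mu),\qquad V_\Add^*(p)=\inf_{e\in\cE_p}V_\Add(e).
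\]

The additive bound depends on a design $e\in\cE_p$ only through the correlation matrix $C_e$ of $A$. Let $\cB$ be the set of $M\times M$ matrices $B$ with $B_{j\ell}=\Lambda_{j\ell}$ whenever $\ell\in\cN_j$. Lemma \ref{lem:add} shows that
\begin{equation}\label{eq:Gamma}
V_\Add(e)=\frac{\Gamma(C_e)}{p(1-p)},\qquad \Gamma(C)=\min_{B\in\cB}\tr(\Sigma BC^{-1}B\T).
\end{equation}

\section{Semiparametric Efficiency at the Best Design and Policy}

\subsection{Adaptation Up to a Constant}

Let $h(s)=\phi\{\Phi^{-1}(s)\}^2$, with $h(0)=h(1)=0$. Let $s_0=0.2702\ldots$ be the root of $sh'(s)=h(s)$ in $(0,1/2)$. This is the number behind the 27 percent rule of \citet{Kelley}. The least concave majorant of $h$ is
\[
\bar h(p)=\begin{cases} h(p), & s_0\le p\le 1-s_0,\\ \min(p,1-p)\,h(s_0)/s_0, &\text{otherwise},\end{cases}
\]
and our constant is
\[
\kappa(p)=\frac{p(1-p)}{\bar h(p)}.
\]
By Lemma \ref{lem:h}, $\kappa(1/2)=\pi/2$ and $\sup_p\kappa(p)=s_0/h(s_0)=2.469\ldots$.

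For a positive definite correlation matrix $C$, we define the \emph{threshold design} $e^C$ as follows. Let $s$ be the point of $[s_0,1-s_0]$ nearest to $p$, and put
\[
t=\Phi^{-1}(1-s),\qquad \omega=\min\Big(\frac ps,\frac{1-p}{1-s}\Big).
\]
For each cluster, draw $D\sim{\rm Bernoulli}(\omega)$ and, independently, lottery numbers $Z\sim N(0,C)$. If $D=1$, set $A_\ell=\ind(Z_\ell>t)$. If $D=0$, treat nobody when $p<s$ and everybody when $p>s$. Then $e^C\in\cE_p$ and $\omega\phi(t)^2=\bar h(p)$.

The \emph{threshold policy} $\mu^C$ takes $\mu^C_{j\ell}$ to be the law of $A_{-\ell}$ given $D=1$ and $Z_\ell=t$. It describes the cluster when unit $\ell$ is exactly at the cutoff of the lottery.

\begin{theorem}[Adaptation Up to a Constant]\label{thm:upper}
For every $M$, interference graph, $\Lambda$, $\Sigma$, $p$ and positive definite correlation matrix $C$,
\[
V_\NP(e^C,\mu^C)\le \Gamma(C)/\bar h(p).
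\]
In particular, if $e\in\cE_p$ and $C=C_e$, then $V_\NP(e^C,\mu^C)\le\kappa(p)V_\Add(e)$. Hence
\[
V_\Add^*(p)\le V_\NP^*(p)\le\kappa(p)\,V_\Add^*(p).
\]
\end{theorem}

Two features of the theorem are useful in practice. First, the passage from $e$ to $(e^C,\mu^C)$ does not involve $\Sigma$, $\Lambda$ or the graph. Any design proposed for an additive analysis therefore has a single replacement that is within $\kappa(p)$ for all effects and all covariances at once. Second, every model between $\cG_\Add$ and $\cG_\NP$, such as one with interactions of bounded order, has its optimized bound in the same interval.

\subsection{Sharpness of the Constant}

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider the direct effect and the complete graph. For every $p\in(0,1)$,
\[
\sup_{M,\Sigma}\frac{V_\NP^*(p)}{V_\Add^*(p)}=\kappa(p).
\]
If both infima range over all designs, with no constraint on the treatment probabilities, the supremum is $\pi/2$.
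\end{theorem}

The extremal clusters are cross-classified by many factors, each of which contributes a random effect. Under additivity it is nearly optimal to pick one factor at random and assign treatment by its levels. We construct a nonlinear regression, in which each level's influence saturates, that no design detects as well. All of its unit-level direct effects are nearly equal, so no choice of policy helps either. The argument adapts the $2/\pi$ theorem for Boolean functions \citep{KKMO}, which \citet{KN} used to study the hardness of quadratic maximization.

The example also explains the untreated clusters in $e^C$. Its proof shows that a design whose treated fraction stays close to $p$ loses at least the factor $p(1-p)/h(p)$ in the limit, and this is unbounded as $p\to0$. Concentrating a small budget on a few clusters, treated at a rate of $27\%$, keeps the loss bounded.

\subsection{Exact Adaptation}

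Call a design \emph{linear} if $\pr(A_\ell=1\mid A_{-\ell})$ is an affine function of $A_{-\ell}$ for every $\ell$. The \emph{overlap policy} of a design is
\begin{equation}\label{eq:overlap}
\mu_{j\ell}(a_{-\ell})\propto\pr(A_{-\ell}=a_{-\ell})\,\var(A_\ell\mid A_{-\ell}=a_{-\ell}).
\end{equation}
These are the regression weights of \citet{Angrist}, with peers' treatments in the role of covariates.

\begin{theorem}[Exact Adaptation to Additivity]\label{thm:exact}
If $e$ is linear and $\mu$ is its overlap policy, then $V_\NP(e,\mu)=V_\Add(e)$. For the direct effect and the complete graph, equality holds only if $e$ is linear and each $\mu_{\ell\ell}$ is given by \eqref{eq:overlap}.
\end{theorem}

\begin{corollary}[Small Clusters]\label{cor:small}
If $M\le3$, then $V_\NP^*(1/2)=V_\Add^*(1/2)$ for every graph, $\Lambda$ and $\Sigma$.
\end{corollary}

So far we have held the graph fixed and asked what it costs not to know how peers interfere. Not knowing whether they interfere is a separate matter.

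\begin{theorem}[Exact Adaptation to No Interference]\label{thm:noint}
For the direct effect and any $p$, the values of $V_\NP^*(p)$ for the complete graph and for the empty graph are equal if and only if $\Sigma$ is diagonal.
\end{theorem}

One of the two invariance conditions of \citet{PK} forces $\Sigma$ to be diagonal. Theorem \ref{thm:noint} shows that no choice of design and policy removes this requirement.

\section{Efficient Designs in Practice}

\subsection{Random Intercept Case: Beta-Binomial Saturation}

The mixed effects model in Section 4.1 of \citet{PK} has $\Sigma=\sigma^2I+\sigma_\xi^2\one\one\T$. For $\nu>0$, let $e_\nu$ be the design that draws a saturation from ${\rm Beta}\{\nu p,\nu(1-p)\}$ and then treats units independently with that probability. Let $\mu_\nu$ be the policy of the same form with saturation law ${\rm Beta}\{\nu p+1,\nu(1-p)+1\}$.

\begin{theorem}[Optimal Design and Estimand Under a Random Intercept]\label{thm:beta}
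Let the graph be complete, $M\ge2$, $\sigma,\sigma_\xi>0$ and $\zeta=(1+M\sigma_\xi^2/\sigma^2)^{1/2}$.

(a) For the direct effect,
\[
V_\NP^*(p)=V_\Add^*(p)=\frac{\sigma^2}{Mp(1-p)}\Big(1+\frac{\zeta-1}{M}\Big)^2.
\]
With $\nu=M/(\zeta-1)$, the only design that attains $V_\NP^*(p)$ is $e_\nu$. The only optimal estimand is the average of $\tau^\DE(\alpha)$ over $\alpha\sim{\rm Beta}\{\nu p+1,\nu(1-p)+1\}$.

(b) For the spillover effect,
\[
V_\NP^*(p)=V_\Add^*(p)=\frac{\sigma^2(M-1)^2(1+\zeta)^2}{M^3p(1-p)},
\]
and $(e_\nu,\mu_\nu)$ attains this value when $\nu=M/\{(M-1)\zeta-1\}$.

(c) Under the design in (a), regress $Y_j$ on $1$, $A_j$ and $\sum_{\ell\ne j}A_\ell$ by pooled least squares. The coefficient of $A_j$ is consistent for the estimand in (a) whatever $g$ is. It attains $V_\NP^*(p)$ when the regression is correctly specified.
\end{theorem}

Thus positively correlated outcomes call for positively correlated treatments, whereas blocking on the cluster would make them negatively correlated. Under no interference in mean, every design in $\cE_p$ has a bound of at least $\sigma^2/\{Mp(1-p)\}$; see \eqref{eq:diag} below. The bound in (a) exceeds this by a factor $1+O(M^{-1/2})$ for fixed $\sigma$ and $\sigma_\xi$. In large clusters, allowing arbitrary interference is therefore almost free, as Table \ref{tab} illustrates.

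\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Intracluster & Bernoulli design, & \multicolumn{3}{c|}{Optimal design and policy}\\ \cline{3-5}
correlation & $\alpha=p$, any $M$ & $M=2$ & $M=10$ & $M=100$\\ \hline
0.2 & 1.25 & 1.24 & 1.18 & 1.08\\
0.5 & 2.00 & 1.87 & 1.52 & 1.19\\
0.8 & 5.00 & 4.00 & 2.37 & 1.42\\ \hline
\end{tabular}
\caption{Efficiency bound for the direct effect under unrestricted interference, divided by $\sigma^2/\{Mp(1-p)\}$. The intracluster correlation is $\sigma_\xi^2/(\sigma^2+\sigma_\xi^2)$.}
\label{tab}
\end{table}

The design and the policy have to be chosen together. As $\sigma\to0$, the bound in (a) tends to $\sigma_\xi^2/\{M^2p(1-p)\}$. If either one is kept Bernoulli, Lemma \ref{lem:one} shows that the bound is at least $\sigma_\xi^2/(3M)$, however the other is chosen.

\subsection{General Case: A Semidefinite Program and a Simple Estimator}

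For general $\Sigma$ and graphs, a convex program with $O(M^2)$ variables determines $V_\NP^*(p)$ up to $\kappa(p)$.

\begin{corollary}[Size of the Optimized Bound]\label{cor:sdp}
Let $\Gamma^*$ be the infimum of $\tr(\Sigma J)$ over $(J,B,C)$ such that
\[
\begin{pmatrix}J&B\\B\T&C\end{pmatrix}\succeq0,\qquad B\in\cB,\qquad C_{11}=\cdots=C_{MM}=1.
\]
Then $\Gamma^*/\{p(1-p)\}\le V_\NP^*(p)\le\Gamma^*/\bar h(p)$. For the direct effect and the complete graph, if $\Sigma^{1/2}$ has constant diagonal, then $\Gamma^*=(\tr\,\Sigma^{1/2})^2/M^3$.
\end{corollary}

The last formula covers circulant covariances. It replaces the mean eigenvalue of $\Sigma$, which governs the Bernoulli design, by the squared mean of the square roots of the eigenvalues.

The guarantee of Theorem \ref{thm:upper} can be achieved without evaluating any propensity score, provided that the lottery numbers are recorded. Let $B$ attain $\Gamma(C)$, and let $\widehat g\in\cG_\NP$ be a fitted regression, for example an additive one. With $i$ indexing clusters, put
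\begin{equation}\label{eq:est}
U_i=\frac{D_i\,BC^{-1}Z_i}{\omega\phi(t)},\qquad
\widehat\tau=\tau_{\mu^C}(\widehat g)+\frac1N\sum_{i=1}^N U_i\T\{Y_i-\widehat g(A_i)\}.
\end{equation}

\begin{corollary}[Estimation Under a Threshold Design]\label{cor:est}
Suppose that $g\in\cG_\NP$ and that $\widehat g$ converges in probability to a fixed $\bar g$. Then $N^{1/2}\{\widehat\tau-\tau_{\mu^C}(g)\}$ is asymptotically normal with mean zero. If $\bar g=g$, the asymptotic variance is $\Gamma(C)/\bar h(p)$.
\end{corollary}

With an additive fit and $C=C_e$, the estimator has asymptotic variance exactly $\kappa(p)V_\Add(e)$ when additivity holds. When additivity fails, it still estimates a causal effect of the form \eqref{eq:tau}.

\section{Discussion}\label{sec:disc}

For a fixed policy and design, assuming additivity can lower the efficiency bound by a factor exponential in the cluster size. Once both are chosen well, the largest possible gain is $\kappa(p)$. With finitely many cluster types or covariate strata, the results apply within each stratum. The overall bound then includes the variance of the stratum effects. When the truth is additive, this term is the same for all policies and in both models, so the factor $\kappa(p)$ remains valid.

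The results have three limitations. First, they concern investigators who want an average direct or spillover effect and are flexible about the policy. If the question requires a particular $\tau^\DE(\alpha)$, then Theorem \ref{thm:beta} and Lemma \ref{lem:one} show that no constant factor is possible.

Second, some condition like (A4) is needed. If $\Sigma\preceq\var\{Y(a)\}\preceq K\Sigma$ for all $a$, then Lemma \ref{lem:var} gives the comparison with $K\kappa(p)$ in place of $\kappa(p)$. The linear dependence on $K$ cannot be avoided, as Lemma \ref{lem:het} shows.

Third, the clusters used to prove Theorem \ref{thm:sharp} are very large. We have not determined the worst ratio for a given $M\ge4$.

\appendix
\section*{Supplementary Material}

Section \ref{sec:A} states auxiliary lemmas, Section \ref{sec:B} proves the results of the main paper, and Section \ref{sec:C} proves the lemmas.

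\section{Additional Results}\label{sec:A}

Let $\cG$ be a linear space of maps $\cA\to\R^M$ and let $\tau$ be a linear functional on it. Call $W=W(A)\in\R^M$ a \emph{weight} for $(\tau,\cG)$ if $E\{W\T g(A)\}=\tau(g)$ for all $g\in\cG$.

\begin{lemma}[Variational Form of the Bound]\label{lem:var}
The efficiency bound for $\tau$ in the model $g\in\cG$ is the minimum of $E(W\T\Sigma W)$ over weights, and the minimizer is unique. The same holds with $\Sigma(A)$ in place of $\Sigma$ if the covariance $\Sigma(a)\succ0$ depends on $a$.
\end{lemma}

If $\cG$ is unrestricted and $\tau(g)=\sum_aw(a)\T g(a)$, the only weight is $w(A)/e(A)$. The bound is then $\sum_aw(a)\T\Sigma w(a)/e(a)$, in agreement with Theorem 3.1 of \citet{PK}. For the direct effect,
\begin{equation}\label{eq:w}
w_\ell(a)=(2a_\ell-1)\,\mu_{\ell\ell}(a_{-\ell})/M.
\end{equation}

\begin{lemma}[Additive Bound]\label{lem:add}
For any design, let $\Omega=\var(A)$ and $R=\Omega^{-1}\{A-E(A)\}$. Then $V_\Add(e)=\min_{B\in\cB}\tr(\Sigma B\Omega^{-1}B\T)$, and the optimal weight is $BR$ for a minimizing $B$.
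\end{lemma}

\begin{lemma}[The Constant]\label{lem:h}
The root $s_0$ exists and is unique, and $\bar h$ is the least concave majorant of $h$. Also, $\max\bar h=\bar h(1/2)=1/(2\pi)$ and $\sup_p\kappa(p)=s_0/h(s_0)$.
\end{lemma}

The next inequality is standard in linear optimal design.

\begin{lemma}[Trace Inequality]\label{lem:tr}
If $Q$ and $C$ are positive definite and $\tr\,C=M$, then $\tr(QC^{-1})\ge(\tr\,Q^{1/2})^2/M$. Equality holds if and only if $C\propto Q^{1/2}$.
\end{lemma}

\begin{lemma}[One Choice Is Not Enough]\label{lem:one}
Consider the direct effect and the complete graph. If the design is Bernoulli$(p)$, then $\min_\mu V_\NP(e,\mu)=\tr\,\Sigma/\{M^2p(1-p)\}$. If the policy is Bernoulli$(\alpha)$, then $V_\NP(e,\mu)\ge\tr\,\Sigma/(3M^2)$ for every design.
\end{lemma}

\begin{lemma}[Treatment-Dependent Covariance]\label{lem:het}
Consider the direct effect and the complete graph with $M\ge3$. Replace (A4) by $\Sigma(a)=I$ when $\sum_ja_j$ is even and $\Sigma(a)=KI$ when it is odd. Then $V_\NP^*(1/2)\ge(K/4)V_\Add^*(1/2)$.
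\end{lemma}

\section{Proofs of the Results in the Main Paper}\label{sec:B}

\subsection{Proof of Theorem \ref{thm:upper}}

We use Gaussian integration by parts \citep{Stein}. The density $\phi_C$ of $Z$ satisfies $(C^{-1}z)_\ell\,\phi_C(z)=-\partial\phi_C(z)/\partial z_\ell$. For fixed $z_{-\ell}$, the integral of this function over $z_\ell>t$ is $\phi_C(t,z_{-\ell})$, and its integral over $z_\ell\le t$ is $-\phi_C(t,z_{-\ell})$. The density of $Z_\ell$ at $t$ is $\phi(t)$. Hence, for every $f:\cA\to\R$,
\[
E\{(C^{-1}Z)_\ell\, f(A)\mid D=1\}=\phi(t)\,E\{\Delta_\ell f(A_{-\ell})\mid D=1,Z_\ell=t\}.
\]
Let $B\in\cB$ attain $\Gamma(C)$ and let $U=DBC^{-1}Z/\{\omega\phi(t)\}$. For $g\in\cG_\NP$, the identity gives
\begin{equation}\label{eq:unb}
E\{U\T g(A)\}=\sum_{j,\ell}B_{j\ell}\sum_{a_{-\ell}}\mu^C_{j\ell}(a_{-\ell})\Delta_\ell g_j(a_{-\ell})=\tau_{\mu^C}(g).
\end{equation}
The second equality holds because $\Delta_\ell g_j=0$ for $\ell\notin\cN_j$ and $B_{j\ell}=\Lambda_{j\ell}$ for $\ell\in\cN_j$. Thus $E(U\mid A)$ is a weight for $(\tau_{\mu^C},\cG_\NP)$. By Lemma \ref{lem:var} and Jensen's inequality,
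\begin{equation}\label{eq:varU}
V_\NP(e^C,\mu^C)\le E(U\T\Sigma U)=\frac{\tr(\Sigma BC^{-1}B\T)}{\omega\phi(t)^2}=\frac{\Gamma(C)}{\bar h(p)}.
\end{equation}
By (A3), $C_e$ is positive definite, so the remaining claims follow from \eqref{eq:Gamma}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Fix an integer $m\ge2$. Until the last step, limits are taken as $r\to\infty$ with $m$ fixed.

\emph{Step 1: the cluster.} Index the units by $x\in\{1,\ldots,m\}^r$, so that $M=m^r$. Define $f(x)\in\R^{rm}$ by
\[
f_{uk}(x)=m^{1/2}\{\ind(x_u=k)-1/m\},\qquad u=1,\ldots,r,\quad k=1,\ldots,m.
\]
Then $f_{uk}(x)^2\le m$ and $\|f(x)\|^2=d$, where $d=r(m-1)$. Let $F$ be the matrix with rows $f(x)\T$. The matrix $F\T F/M$ is block diagonal with $r$ blocks $I_m-\one\one\T/m$, so it is an orthogonal projection of rank $d$. Therefore $FF\T$ has $d$ eigenvalues equal to $M$, and its other eigenvalues are zero. Its entries are
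\[
(FF\T)_{xy}=m\sum_{u=1}^r\ind(x_u=y_u)-r.
\]
We take $\Sigma=FF\T+I/M$.

\emph{Step 2: a good design under additivity.} With probability $1/r$, treat units independently with probability $p$. Otherwise choose $u$ uniformly, toss an independent Bernoulli$(p)$ coin for each of the $m$ levels, and give unit $x$ the coin of level $x_u$. This design is in $\cE_p$. Its correlation matrix is
\[
C=\frac Ir+\Big(1-\frac1r\Big)\Big(\frac{FF\T}{rm}+\frac{\one\one\T}{m}\Big)\succeq\frac Ir+\Big(1-\frac1r\Big)\frac{FF\T}{rm}.
\]
It follows that $\tr(FF\T C^{-1})\le drm/(1-1/r)$ and $\tr(C^{-1})/M\le r$. Here $\cB=\{I/M\}$, so \eqref{eq:Gamma} gives
\begin{equation}\label{eq:addup}
V_\Add^*(p)\le\{1+o(1)\}\,\frac{m}{m-1}\cdot\frac{d^2}{M^2p(1-p)}.
\end{equation}

\emph{Step 3: a regression with nearly constant direct effects.} Let $\gamma=r^{-1/4}$, and take $r$ so large that $m^{1/2}/M\le\gamma/2$ and $4m/\gamma^2<d$. Put $b(a)=F\T a/M$, so that $\|b(a)\|^2\le\|a\|^2/M\le1$. Let $T$ be truncation to $[-\gamma,\gamma]$, and let $c(a)$ be the result of applying $T$ to each coordinate of $b(a)$. Define $g^\circ(a)=Fc(a)$.

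Changing $a_x$ from $0$ to $1$ adds $f(x)/M$ to $b$. With $b$ evaluated at $a_x=0$,
\[
\Delta_xg_x^\circ(a_{-x})=\sum_{u,k}f_{uk}(x)\big[T\{b_{uk}+f_{uk}(x)/M\}-T(b_{uk})\big].
\]
Since $T$ is nondecreasing and 1-Lipschitz, each term lies in $[0,f_{uk}(x)^2/M]$. A term equals the upper endpoint if $|b_{uk}|\le\gamma/2$, and at most $4/\gamma^2$ coordinates violate this condition. Thus every $\Delta_xg^\circ_x(a_{-x})$ lies between $(d-4m/\gamma^2)/M$ and $d/M$. For every policy,
\begin{equation}\label{eq:signal}
\tau_\mu(g^\circ)\ge(d-4m/\gamma^2)/M.
\end{equation}

\emph{Step 4: this regression is small at every assignment.} Write $\bar a=M^{-1}\sum_xa_x$. We claim that
\begin{equation}\label{eq:small}
\|c(a)\|^2\le h(\bar a)+4\gamma m^{1/2}\qquad\text{for all }a\in\cA.
\end{equation}
Fix $a$, write $b=b(a)$ and $c=c(a)$, and let $X$ be a uniformly chosen unit. Then
\[
S=c\T f(X)=\sum_{u=1}^rS_u,\qquad S_u=m^{1/2}\Big(c_{uX_u}-\frac1m\sum_kc_{uk}\Big).
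\]
The $S_u$ are independent, have mean zero, and are bounded in absolute value by $2\gamma m^{1/2}$. The variance of $S$ is $v^2=c\T(F\T F/M)c\le\|c\|^2$. Since $T(y)^2\le yT(y)$, we have $\|c\|^2\le c\T b=E(a_XS)$. If $v=0$, this gives $c=0$ and the claim holds.

Suppose $v>0$. \citet{Goldstein} proves that, for independent mean-zero summands, the $L^1$ distance between the distribution function of $S/v$ and $\Phi$ is at most $v^{-3}\sum_uE|S_u|^3$. By the quantile coupling, there is a standard normal $G$, on an extension of the probability space, with
\[
E|S-vG|\le v^{-2}\sum_uE|S_u|^3\le2\gamma m^{1/2}.
\]
The variable $a_X$ is the indicator of an event of probability $\bar a$. Among such events, the integral of $G$ is largest over $\{G>\Phi^{-1}(1-\bar a)\}$, so $E(a_XG)\le h(\bar a)^{1/2}$. Therefore
\[
\|c\|^2\le\|c\|\,h(\bar a)^{1/2}+2\gamma m^{1/2}\le\tfrac12\|c\|^2+\tfrac12h(\bar a)+2\gamma m^{1/2},
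\]
which is \eqref{eq:small}.

\emph{Step 5: conclusion.} Take any design and policy, and let $W$ be the weight for $\tau_\mu$ in the unrestricted model. By the Cauchy--Schwarz inequality and $FF\T\preceq\Sigma$,
\[
\tau_\mu(g^\circ)^2=\big[E\{(F\T W)\T c(A)\}\big]^2\le E(W\T\Sigma W)\,E\|c(A)\|^2.
\]
Together with \eqref{eq:signal} and \eqref{eq:small}, this gives
\begin{equation}\label{eq:nplow}
V_\NP(e,\mu)\ge\frac{(d-4m/\gamma^2)^2}{M^2\big[E\{h(\bar A)\}+4\gamma m^{1/2}\big]}.
\end{equation}
For $e\in\cE_p$, Jensen's inequality gives $E\{h(\bar A)\}\le E\{\bar h(\bar A)\}\le\bar h(p)$. Also $\gamma\to0$ and $4m/\gamma^2=o(d)$. Dividing \eqref{eq:nplow} by \eqref{eq:addup},
\[
\liminf_{r\to\infty}\frac{V_\NP^*(p)}{V_\Add^*(p)}\ge\frac{m-1}{m}\,\kappa(p).
\]
Letting $m\to\infty$ and using Theorem \ref{thm:upper} proves the first claim.

For the second claim, take any design $e$ and let $\tilde e(a)=\{e(a)+e(\one-a)\}/2$. Then $\tilde e\in\cE_{1/2}$, and its covariance matrix is $E_e\{(A-\one/2)(A-\one/2)\T\}\succeq\var_e(A)$. By Lemma \ref{lem:add}, the unconstrained infimum of $V_\Add$ equals $V_\Add^*(1/2)$. Theorem \ref{thm:upper} then bounds the unconstrained ratio by $\pi/2$. Conversely, $E\{h(\bar A)\}\le\bar h(1/2)$ for every design, so \eqref{eq:addup} and \eqref{eq:nplow} give the matching lower bound. \qed

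\subsection{Proof of Theorem \ref{thm:exact} and Corollary \ref{cor:small}}

Let $L_\ell$ be the linear projection of $A_\ell$ on $(1,A_{-\ell})$. By the partitioned inverse formula, the vector $R$ of Lemma \ref{lem:add} has entries $R_\ell=(A_\ell-L_\ell)/E\{(A_\ell-L_\ell)^2\}$. If $e$ is linear, then $L_\ell=E(A_\ell\mid A_{-\ell})$. Any $f(A)$ is the sum of $A_\ell\Delta_\ell f(A_{-\ell})$ and a function of $A_{-\ell}$, so
\begin{equation}\label{eq:R}
E\{R_\ell f(A)\}=\frac{E\{\var(A_\ell\mid A_{-\ell})\,\Delta_\ell f(A_{-\ell})\}}{E\{\var(A_\ell\mid A_{-\ell})\}}.
\end{equation}
As in \eqref{eq:unb}, the optimal additive weight $BR$ is then a weight for $(\tau_\mu,\cG_\NP)$, where $\mu$ is the overlap policy. This proves the equality of the two bounds.

Conversely, consider the direct effect and the complete graph, and suppose that the bounds are equal. The weight $w(A)/e(A)$ is also a weight in the additive model, so it equals $R/M$ by uniqueness of the minimizer. By \eqref{eq:w}, its $\ell$th entry has conditional mean zero given $A_{-\ell}$. Hence $L_\ell=E(A_\ell\mid A_{-\ell})$ and $e$ is linear. Finally, $w=eR/M$ determines $\mu_{\ell\ell}$ through \eqref{eq:w}, and by \eqref{eq:R} it is the overlap policy.

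For the corollary, let $e\in\cE_{1/2}$. The symmetrized design $\tilde e$ has the same correlation matrix and hence the same additive bound. Under $\tilde e$, $E(2A_\ell-1\mid A_{-\ell})$ is an odd function of the signs $2A_j-1$, $j\ne\ell$. An odd function of at most two signs is linear, so $\tilde e$ is a linear design. \qed

\subsection{Proof of Theorem \ref{thm:noint}}

For the empty graph, a weight has $E(W_j)=0$ and $E(W_jA_j)=1/M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:diag}
E(W_j^2)\ge\frac1{M^2p(1-p)}.
\end{equation}
If $\Sigma$ is diagonal, every bound for the empty graph is therefore at least $\tr\,\Sigma/\{M^2p(1-p)\}$. By Lemma \ref{lem:one}, this value is attained even for the complete graph, so the two optimized bounds agree.

For the converse, let $\mathcal C$ be the set of correlation matrices of all laws on $\cA$ with marginals $p$, without requiring (A3). It is compact and convex and contains $I$. For $C\in\mathcal C$ and $\eta\in(0,1]$, the matrix $C_\eta=(1-\eta)C+\eta I$ comes from a design in $\cE_p$. For any graph, $\Gamma$ is a minimum of continuous functions and so is upper semicontinuous on positive definite matrices. Hence $p(1-p)V_\Add^*(p)$ is the infimum of $\Gamma$ over the positive definite elements of $\mathcal C$.

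For the complete graph, $\Gamma(C)=\tr(\Sigma C^{-1})/M^2$. This diverges as $C$ approaches a singular matrix, so it has a positive definite minimizer $C\in\mathcal C$. With superscripts c and e for the complete and empty graphs,
\[
p(1-p)V_\NP^{*,\rm c}(p)\ge\Gamma^{\rm c}(C)\ge\Gamma^{\rm e}(C)\ge p(1-p)V_\NP^{*,\rm e}(p).
\]
Suppose that the two ends are equal. Then $B=I/M$ minimizes $\tr(\Sigma BC^{-1}B\T)$ over the off-diagonal entries of $B$. The gradient is $2\Sigma BC^{-1}$, so $H=\Sigma C^{-1}$ is diagonal, with $H_{jj}=\Sigma_{jj}>0$. Optimality of $C$ gives
\[
0\le\frac{d}{d\eta}\tr(\Sigma C_\eta^{-1})\Big|_{\eta=0}=\tr\,H-\tr(HC^{-1})=\sum_j\Sigma_{jj}\{1-(C^{-1})_{jj}\}.
\]
For a correlation matrix, $(C^{-1})_{jj}\ge1$, with equality only if the off-diagonal entries in row $j$ of $C$ vanish. Thus $C=I$, and $\Sigma=H$ is diagonal. \qed

\subsection{Proof of Theorem \ref{thm:beta}}

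For the complete graph, $\Gamma(C)=\tr(QC^{-1})$ with $Q=\Lambda\T\Sigma\Lambda$. By Lemma \ref{lem:tr}, for all $e\in\cE_p$ and all $\mu$,
\begin{equation}\label{eq:chain}
V_\NP(e,\mu)\ge V_\Add(e)\ge\frac{(\tr\,Q^{1/2})^2}{Mp(1-p)}.
\end{equation}
The matrix $Q^{1/2}$ has eigenvalue $\sigma/M$ on the orthogonal complement of $\one$ and eigenvalue $\lambda\sigma/M$ on $\one$. Here $\lambda=\zeta$ in (a) and $\lambda=(M-1)\zeta$ in (b), so $\lambda>1$. Hence $\tr\,Q^{1/2}=\sigma(M-1+\lambda)/M$, and the right side of \eqref{eq:chain} is the stated value in each case.

The design $e_\nu$ has correlation matrix $(\nu I+\one\one\T)/(\nu+1)$. This is proportional to $Q^{1/2}$ when $1+M/\nu=\lambda$, and then the second inequality in \eqref{eq:chain} is an equality. With $n=\sum_{j\ne\ell}a_j$,
\[
\pr(A_\ell=1\mid A_{-\ell}=a_{-\ell})=\frac{\nu p+n}{\nu+M-1},
\]
so $e_\nu$ is linear. Put $y=\nu p+n$ and $y'=\nu(1-p)+M-1-n$, whose sum does not depend on $n$. In terms of the beta function, the overlap policy is proportional to ${\rm B}(y,y')\,yy'$, and hence to ${\rm B}(y+1,y'+1)$. This is $\mu_\nu$. By Theorem \ref{thm:exact}, the first inequality in \eqref{eq:chain} is also an equality.

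For uniqueness in (a), let $(e,\mu)$ be optimal. Both inequalities in \eqref{eq:chain} are then equalities. So $e$ has the same mean and covariance as $e_\nu$, $e$ is linear, and the $\mu_{\ell\ell}$ form its overlap policy. The mean and covariance determine the linear projections $L_\ell$. Therefore $e$ and $e_\nu$ have the same conditional law of $A_\ell$ given $A_{-\ell}$ for every $\ell$. The ratio $e(a)/e_\nu(a)$ is then unchanged by flipping any coordinate, and so $e=e_\nu$.

For (c), $E(A_j\mid A_{-j})$ is the same affine function of $\sum_{\ell\ne j}A_\ell$ for every $j$. The residual from the pooled population regression of $A_j$ on the other two regressors is therefore $A_j-L_j$. By the Frisch--Waugh formula and \eqref{eq:R}, the coefficient of $A_j$ converges to $E\{R\T g(A)\}/M=\tau_{\mu_\nu}(g)$. Its influence function is $R\T\{Y-\bar g(A)\}/M$, where $\bar g$ is the limiting fit. If $\bar g=g$, this has variance $E(R\T\Sigma R)/M^2=V_\Add(e_\nu)=V_\NP^*(p)$. \qed

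\subsection{Proof of Corollaries \ref{cor:sdp} and \ref{cor:est}}

For positive definite $C$, the matrix constraint is equivalent to $J\succeq BC^{-1}B\T$. A feasible point with singular $C$ is a limit of its mixtures with the feasible point $(\Lambda\Lambda\T,\Lambda,I)$. Hence $\Gamma^*$ is the infimum of $\Gamma(C)$ over positive definite correlation matrices. The two bounds follow from \eqref{eq:Gamma} and Theorem \ref{thm:upper}. If $\Sigma^{1/2}$ has constant diagonal, a multiple of it is a correlation matrix, and Lemma \ref{lem:tr} with $Q=\Sigma/M^2$ gives the last formula.

For Corollary \ref{cor:est}, write $\tau=\tau_{\mu^C}$. By \eqref{eq:unb}, the linear functional $f\mapsto N^{-1}\sum_iU_i\T f(A_i)-\tau(f)$ on the finite-dimensional space $\cG_\NP$ has norm $O_P(N^{-1/2})$. Applying it to $f=\widehat g-\bar g$ in \eqref{eq:est} gives
\[
\widehat\tau=\tau(\bar g)+\frac1N\sum_{i=1}^NU_i\T\{Y_i-\bar g(A_i)\}+o_P(N^{-1/2}).
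\]
By (A2), (A4) and \eqref{eq:unb}, the summands have mean $\tau(g)-\tau(\bar g)$ and finite variance, so the central limit theorem applies. If $\bar g=g$, their variance is $E(U\T\Sigma U)$, which is computed in \eqref{eq:varU}. \qed

\section{Proofs of the Lemmas in Section \ref{sec:A}}\label{sec:C}

\subsection{Proof of Lemma \ref{lem:var}}

Choose a basis of $\cG$ and write $g(a)=H(a)\beta$ and $\tau(g)=c\T\beta$. By (A3), $\mathcal I=E\{H(A)\T\Sigma(A)^{-1}H(A)\}$ is invertible. \citet{Chamberlain} shows that the efficiency bound for $c\T\beta$ under the sole restriction $E(Y\mid A)=H(A)\beta$ is $c\T\mathcal I^{-1}c$.

A vector $W$ is a weight if and only if $E\{H(A)\T W\}=c$. The weight $W_0=\Sigma(A)^{-1}H(A)\mathcal I^{-1}c$ has $E\{W_0\T\Sigma(A)W_0\}=c\T\mathcal I^{-1}c$. Every weight satisfies $E\{(W-W_0)\T\Sigma(A)W_0\}=0$, so $W_0$ is the unique minimizer. \qed

\subsection{Proof of Lemma \ref{lem:add}}

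In the additive model, $W$ is a weight if and only if $E(W)=0$ and $E(WA\T)\in\cB$. For $B\in\cB$, the vector $BR$ has mean zero and $E(BRA\T)=B$, so it is a weight. If $W$ is any weight with $E(WA\T)=B$, then $W-BR$ is uncorrelated with $R$. Hence
\[
E(W\T\Sigma W)=\tr(\Sigma B\Omega^{-1}B\T)+E\{(W-BR)\T\Sigma(W-BR)\},
\]
and Lemma \ref{lem:var} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:h}}

With $z=\Phi^{-1}(s)$, we have $h'(s)=-2z\phi(z)$ and $h''(s)=2(z^2-1)$. The function $sh'(s)-h(s)$ tends to zero at $0$ and has derivative $sh''(s)$. It therefore increases on $(0,\Phi(-1))$ and decreases on $(\Phi(-1),1/2]$, and it is negative at $1/2$. So it has a single root $s_0$ in $(0,1/2)$, and $s_0>\Phi(-1)$.

It follows that $h(s)/s$ increases on $(0,s_0]$ and that $h$ is concave on $[s_0,1-s_0]$. By symmetry about $1/2$, $\bar h$ is continuously differentiable, concave and at least $h$. Its linear pieces are chords of $h$, so it is the least concave majorant. Its maximum is $h(1/2)=1/(2\pi)$.

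For $p\le s_0$, $\kappa(p)=\kappa(1-p)=(1-p)s_0/h(s_0)$. For $s_0\le p\le1-s_0$, $\kappa(p)\le1/\{4h(s_0)\}<s_0/h(s_0)$. \qed

\subsection{Proof of Lemma \ref{lem:tr}}

In the Frobenius inner product, $\tr\,Q^{1/2}=\langle C^{-1/2}Q^{1/2},C^{1/2}\rangle\le\{\tr(QC^{-1})\,\tr\,C\}^{1/2}$. Equality holds if and only if $C^{-1/2}Q^{1/2}\propto C^{1/2}$. \qed

\subsection{Proof of Lemma \ref{lem:one}}

A Bernoulli design is linear and has $C_e=I$, so the first claim follows from \eqref{eq:Gamma} and Theorem \ref{thm:exact}.

For the second, write $\|y\|_\Sigma=(y\T\Sigma y)^{1/2}$. Let $\psi$ have independent entries equal to $1/\alpha$ with probability $\alpha$ and to $-1/(1-\alpha)$ otherwise. By the Cauchy--Schwarz inequality and \eqref{eq:w},
\[
V_\NP(e,\mu)=\sum_a\frac{\|w(a)\|_\Sigma^2}{e(a)}\ge\Big\{\sum_a\|w(a)\|_\Sigma\Big\}^2=\frac{(E\|\psi\|_\Sigma)^2}{M^2}.
\]
Let $\psi'$ be an independent copy of $\psi$, and let $\varepsilon$ be a vector of independent random signs. The entries of $\psi-\psi'$ are independent and symmetric, with mean absolute value $2$. Applying Jensen's inequality to their magnitudes gives
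\[
E\|\psi\|_\Sigma\ge\tfrac12E\|\psi-\psi'\|_\Sigma\ge E\|\varepsilon\|_\Sigma.
\]
Now $E\|\varepsilon\|_\Sigma^2=\tr\,\Sigma$ and $E\|\varepsilon\|_\Sigma^4=(\tr\,\Sigma)^2+2\sum_{j\ne\ell}\Sigma_{j\ell}^2\le3(\tr\,\Sigma)^2$. By H\"older's inequality, $(E\|\varepsilon\|_\Sigma)^2\ge(E\|\varepsilon\|_\Sigma^2)^3/E\|\varepsilon\|_\Sigma^4\ge\tr\,\Sigma/3$. \qed

\subsection{Proof of Lemma \ref{lem:het}}

For $M\ge3$, the uniform laws on the even assignments and on the odd assignments both have pairwise independent Bernoulli$(1/2)$ coordinates. Under any mixture of the two, $4(A-\one/2)/M$ is a weight in the additive model. Letting the mass on the odd assignments tend to zero gives $V_\Add^*(1/2)\le4/M$.

By \eqref{eq:w}, $|w_\ell|$ has total mass $1/M$ on each parity class. For every design and policy, the Cauchy--Schwarz inequality gives
\[
V_\NP(e,\mu)\ge\sum_\ell\sum_{a\text{ odd}}\frac{Kw_\ell(a)^2}{e(a)}\ge\frac KM.
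\]
Dividing the two bounds proves the lemma. \qed

\end{document}
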